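# Uniqueness with positive probability in real Candecomp/Parafac when one component matrix has full column rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider real Candecomp/Parafac decompositions of $I\times J\times K$ arrays, $I,J\ge 3$, whose third component matrix has full column rank. For random components, uniqueness is known to have probability 1 below the critical number $(I-1)(J-1)+1$ of components and probability zero above it. We settle the critical case. There, uniqueness has positive probability if and only if $I$ and $J$ are both even, or $I-1$ and $J-1$ have no binary digit 1 in common. For all other sizes, unique real decompositions whose ranks equal their k-ranks still exist, and they form a set of codimension one. The main step is an explicit system of bilinear equations with only one real solution. It also shows that parity is the only restriction on the number of real points in a transversal zero-dimensional linear section of a Segre–Veronese variety, which answers a question of Ranestad, Seigal and Wang.

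*Keywords:* Candecomp; Parafac; Uniqueness; Partial uniqueness; k-rank; Bilinear equations

## 1. Introduction

A Candecomp/Parafac (CP) decomposition with $r$ components writes the $I\times J$ slices of a three-way array as

$$\mathbf X_k=\sum_{i=1}^r c_{ki}\,\mathbf a_i\mathbf b_i',\qquad k=1,\dots,K. \tag{1}$$

Here $\mathbf a_i$ and $\mathbf b_i$ are the columns of $\mathbf A$ and $\mathbf B$, and $\mathbf C=(c_{ki})$. The decomposition is *essentially unique* if every decomposition of the array with $r$ components consists of the same rank-1 terms. Unless stated otherwise, only real decompositions are admitted.

The k-rank of a matrix is the largest $k$ such that any $k$ columns are linearly independent. Kruskal (1977) proved uniqueness under the condition $k_A+k_B+k_C\ge 2r+2$. Ten Berge and Sidiropoulos (2002) conjectured that this condition is necessary when ranks and k-ranks coincide.

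Stegeman and Ten Berge (2006) gave two counterexamples, both with $\mathbf C$ nonsingular. For $3\times4\times6$ arrays with $r=6$, uniqueness has probability 1. For $3\times3\times5$ arrays with $r=5$, there are almost surely six solutions (Ten Berge, 2004), but special component matrices give only one. This raises the question of which sizes behave in which way.

When $\mathbf C$ has full column rank, the change occurs at

$$r_c=(I-1)(J-1)+1.$$

Ranestad et al. (2024) showed that uniqueness has probability 1 for $r<r_c$ and probability zero for $r>r_c$. For $r=r_c$ they found a parity obstruction. They reduced the rest of the problem to finding the least number of real solutions of a generic system of bilinear equations. Their bounds decide the cases where $I$ and $J$ are both even or $I=3$, and they left the least number open (their Question 1.11).

Two earlier constructions bear on that number. If the number of complex solutions is even, the nonsingular bilinear maps of Milgram (1967) and Lam (1968) give systems without real solutions; see also Sumi et al. (2017). If it is odd, a real solution is unavoidable. Systems based on multiplication of polynomials (Sumi et al., 2021; Breiding et al., 2024) apply to this case, but they have exponentially many real solutions when $I$ and $J$ grow proportionally.

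We show that one real solution is always attainable in the odd case, and derive the consequences for CP. Section 2 states the main results, and Sections 3 and 4 prove them. Section 5 gives two families that remain unique when complex solutions are admitted. Section 6 treats more modes and symmetries.

## 2. The critical number of components

Let $L$ be the span of the matrices $\mathbf a_i\mathbf b_i'$. The rank-1 matrices in $L$, taken up to a scalar, will be called its *points*. We use the following familiar fact, valid over the real and the complex numbers (see Jiang and Sidiropoulos, 2004).

**Lemma 1.** *Let $\mathbf C$ have full column rank. If $\dim L=r$, the CP solutions correspond one-to-one to the sets of $r$ points that span $L$. The decomposition is essentially unique if and only if $\dim L=r$ and $L$ has exactly $r$ points.*

**Proof.** The slices span $L$. If $\dim L=r$, the rank-1 matrices of any solution must therefore be a basis of $L$. Conversely, such a basis determines $\mathbf C$. An additional point can be exchanged into the given basis. If $\dim L<r$, fewer than $r$ components suffice, and uniqueness fails. $\square$

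Put

$$m=I-1,\qquad n=J-1,\qquad d=m+n,\qquad D=\binom{m+n}{m}.$$

A subspace $L$ of dimension $r_c=IJ-d$ is defined by $d$ linear equations. Its points $\mathbf x\mathbf y'$ are thus the solutions of $d$ bilinear equations, with $\mathbf x$ and $\mathbf y$ nonzero and taken up to scalars. A point is *simple* if the $d\times d$ Jacobian of these equations is nonsingular there.

We need three standard facts.

1. If $L$ has finitely many complex points, their multiplicities add up to $D$. For real $L$, the nonreal points come in conjugate pairs.
2. If all real points of a real $L$ are simple, then all nearby real subspaces have the same number of real points. This follows from compactness and the implicit function theorem.
3. Call $L$ *regular* if it has $D$ simple complex points, any $r_c$ of which are linearly independent. The regular subspaces form a nonempty Zariski open set. This is the general position theorem (Arbarello et al., 1985, Section III.1).

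A regular subspace is spanned by its points. Hence $r_c$ generic rank-1 matrices span a regular subspace. Also, for $I,J\ge3$,

$$D=\sum_j\binom mj\binom nj>1+mn=r_c.$$

**Theorem 1.** *Let $I,J\ge3$ and $0\le k\le D$. There is a regular real subspace with exactly $k$ real points if and only if $k\equiv D \pmod 2$.*

We call two nonnegative integers *disjoint* if their binary expansions have no digit 1 in the same position. By Lucas' theorem, $D$ is odd exactly when $m$ and $n$ are disjoint.

**Theorem 2.** *Let $I,J\ge3$ and $K\ge r$. Sample $(\mathbf A,\mathbf B,\mathbf C)$ from a distribution with an everywhere positive density, and let $p$ be the probability of essential uniqueness over the reals.*

*(i) If $r<r_c$, then $p=1$. If $r>r_c$, then $p=0$.*

*(ii) If $r=r_c$, then $0<p<1$ when $I$ and $J$ are both even or $I-1$ and $J-1$ are disjoint. Otherwise $p=0$.*

*(iii) If $r=r_c$, the numbers of real solutions that occur with positive probability are exactly*

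$$\binom{k}{r_c},\qquad r_c\le k\le D,\quad k\equiv D\pmod 2 .$$

Part (i) and the cases of (ii) mentioned in Section 1 are known, and are included for completeness.

**Theorem 3.** *Let $I,J\ge3$ and $K\ge r=r_c$, and suppose that $p=0$ in Theorem 2. Then the real triples $(\mathbf A,\mathbf B,\mathbf C)$ that have $k_A=I$, $k_B=J$, $k_C=r$ and are essentially unique over the reals form a nonempty set of codimension one.*

Thus the first example of Stegeman and Ten Berge has a real counterpart in every size. These counterparts miss Kruskal's bound by $(I-2)(J-2)$.

## 3. Bilinear equations with at most one real solution

Let $x=(x_i)$ and $y=(y_l)$ be real sequences, indexed by the nonnegative integers, with finitely many nonzero terms. For $j\ge0$ and odd $\sigma>0$, define

$$f_{j,\sigma}(x,y)=\sum(-1)^{\lfloor l/2^j\rfloor}x_iy_l, \tag{2}$$

where the sum is over all $i,l$ with

$$i\equiv l \pmod{2^j},\qquad \lfloor i/2^j\rfloor+\lfloor l/2^j\rfloor=\sigma .$$

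No product $x_iy_i$ occurs in these forms. A product $x_iy_l$ with $i\ne l$ occurs in exactly one of them, and there $2^j$ is the largest power of 2 dividing $i-l$.

**Lemma 2.** *For nonzero real $x$ and $y$, all forms (2) vanish if and only if $x$ and $y$ are proportional.*

**Proof.** Regard $x$ and $y$ as polynomials in $t$. For fixed $j$, write

$$x(t)=\sum_{\rho=0}^{2^j-1}t^\rho x^{(\rho)}(t^{2^j}),$$

and similarly for $y$. Then $f_{j,\sigma}$ is the coefficient of $s^\sigma$ in

$$F_j(s)=\sum_\rho x^{(\rho)}(s)\,y^{(\rho)}(-s).$$

So the forms with index $j$ vanish exactly when $F_j$ is an even polynomial.

Suppose that $x(t)/y(t)=\phi(t^{2^j})$ for a rational function $\phi$. This is always so for $j=0$. Since $1,t,\dots,t^{2^j-1}$ are linearly independent over $\mathbb R(t^{2^j})$, we have $x^{(\rho)}=\phi\,y^{(\rho)}$ for all $\rho$. Therefore

$$F_j(s)=\phi(s)G(s),\qquad G(s)=\sum_\rho y^{(\rho)}(s)\,y^{(\rho)}(-s).$$

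The polynomial $G$ is even. It is not zero, because for purely imaginary $s$ it equals $\sum_\rho|y^{(\rho)}(s)|^2$. Hence $F_j$ is even exactly when $\phi$ is even, that is, when $x/y$ is a rational function of $t^{2^{j+1}}$.

By induction, all forms vanish exactly when $x/y$ is a rational function of $t^{2^j}$ for every $j$. Considering degrees, this means that $x/y$ is constant. $\square$

**Lemma 3.** *For all $m,n\ge1$ there are $m+n$ real bilinear equations on $\mathbb R^{m+1}\times\mathbb R^{n+1}$ with the following property. If $m$ and $n$ are not disjoint, there is no real solution. If they are disjoint, there is exactly one real solution, and it is simple.*

The first case recovers the result of Milgram and Lam cited above, and the count of binary digits below is modelled on theirs. The second case is obtained by shifting the index range of $y$.

**Proof.** Let $\alpha(u)$ be the number of binary digits 1 of $u$, and let $\gamma(m,u)$ be the number of such digits common to $m$ and $u$. Recall that

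$$\sum_{j\ge0}\lfloor u/2^{j+1}\rfloor=u-\alpha(u). \tag{3}$$

The number of odd integers in $[0,v+w]$ is $\lfloor v/2\rfloor+\lfloor w/2\rfloor$, plus 1 if at least one of $v,w$ is odd. Apply this to $v=\lfloor m/2^j\rfloor$ and $w=\lfloor u/2^j\rfloor$, and sum over $j$. The added units total $\alpha(m)+\alpha(u)-\gamma(m,u)$. By (3), the number of pairs $(j,\sigma)$ with $\sigma\le\lfloor m/2^j\rfloor+\lfloor u/2^j\rfloor$ is

$$m+u-\gamma(m,u). \tag{4}$$

First suppose that $m$ and $n$ are not disjoint. Use the variables $x_0,\dots,x_m$ and $y_0,\dots,y_n$, and set all other terms to zero. By (4), at most $m+n-1$ of the forms (2) are not identically zero. Add the form $\sum_i x_iy_i$, which does not vanish on proportional nonzero real sequences. By Lemma 2 there is no real solution. Further equations may be added to bring the number to $m+n$.

Next suppose that $m$ and $n$ are disjoint. Now use the variables

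$$x_0,\dots,x_m\qquad\text{and}\qquad y_m,\dots,y_{m+n}.$$

Only the forms with

$$\lfloor m/2^j\rfloor\le\sigma\le\lfloor m/2^j\rfloor+\lfloor (m+n)/2^j\rfloor \tag{5}$$

can be nonzero. Disjointness gives $\gamma(m,m+n)=\alpha(m)$. By (4), the upper bound in (5) admits $2m+n-\alpha(m)$ pairs. By (3), the lower bound removes $m-\alpha(m)$ of them. Exactly $m+n$ equations remain.

By Lemma 2, a real solution has $x$ proportional to $y$. The two index ranges have only $m$ in common. Hence the only real solution is $x_m=y_m=1$, with all other variables zero.

It remains to show that this solution is simple. Fix $x_m=y_m=1$, and write $w_i=x_i$ for $i<m$ and $w_i=y_i$ for $i>m$. The linear terms come from the products $x_iy_m$ and $x_my_i$. So each $w_i$ occurs linearly in exactly one equation $f_{j,\sigma}=0$, with coefficient $\pm1$. Moreover, $(j,\sigma)$ determines $i$, because

$$i\equiv m\pmod{2^j},\qquad \lfloor i/2^j\rfloor=\sigma-\lfloor m/2^j\rfloor .$$

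The Jacobian is therefore a signed permutation matrix. $\square$

**Example 1.** $3\times5$ slices

For $m=2$ and $n=4$ the equations are, up to sign,

$$\begin{aligned}
x_1y_2-x_0y_3&=0, & x_1y_4-x_0y_5-x_2y_3&=0, & x_2y_4-x_0y_6&=0,\\
x_0y_2+x_1y_3&=0, & x_0y_4+x_1y_5+x_2y_6&=0, & x_1y_6-x_2y_5&=0 .
\end{aligned}$$

The two equations on the left force $x_0=x_1=0$ or $y_2=y_3=0$. The first alternative leads to the solution $x_2=y_2=1$. Under the second, the other four equations make $(y_4,y_5,y_6)$ both parallel and orthogonal to $(x_0,x_1,x_2)$, which is impossible.

## 4. Partial and essential uniqueness at the critical number

In this section $I,J\ge3$. To pass from few real points to many, we must cross the set $\mathcal H$ of complex $r_c$-dimensional subspaces that have a nonsimple point. Ranestad et al. (2024) use such crossings to obtain intermediate numbers of real points. For Theorem 3 we also need the position of the points at the moment of crossing.

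**Lemma 4.** *The set $\mathcal H$ is an irreducible proper subvariety of the Grassmannian. It has a nonempty Zariski open subset $\mathcal H^0$ whose members have one double point and $D-2$ simple points. Any $r_c$ of these points that include the double point are linearly independent, and their component matrices have $k_A=I$ and $k_B=J$.*

**Proof.** Let $X$ be the projective variety of rank-1 matrices. A point $q=\mathbf a\mathbf b'$ of $L$ is nonsimple exactly when $L$ contains a two-dimensional space

$$\ell=\operatorname{span}(q,\ \mathbf a\mathbf v'+\mathbf u\mathbf b').$$

The triples $(q,\ell,L)$ form a Grassmann bundle over the projectivized tangent bundle of $X$. Its image $\mathcal H$ is therefore closed and irreducible. It is proper because regular subspaces exist.

Let $\mathbf E_{ij}$ denote the matrix units. For a generic triple, a change of bases gives $q=\mathbf E_{11}$ and $\ell=\operatorname{span}(\mathbf E_{11},\mathbf E_{12}+\mathbf E_{21})$. Fix these, and let $L\supset\ell$ be generic.

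The only point of $\ell$ is $q$. In the chart $a_1=b_1=1$, the linear forms vanishing on $\ell$ generate the ideal

$$(a_2-b_2,\ a_2^2,\ a_3,\dots,a_I,\ b_3,\dots,b_J).$$

This ideal has $d$ generators and colength 2. By Nakayama's lemma, $d$ generic forms vanishing on $\ell$ generate it near $q$, so $q$ is a double point of $L$. By Bertini's theorem the other points are simple, and there are $D-2$ of them.

A generic point of $X$ can be taken to be $\mathbf E_{33}$ without changing $\ell$. The only points of $\ell+\operatorname{span}(\mathbf E_{33})$ are $\mathbf E_{11}$ and $\mathbf E_{33}$. Hence projection from $\ell$ maps $X$ birationally onto its image, and the simple points of $L$ correspond to a generic linear section of that image.

The uniform position theorem says that monodromy permutes the points of such a section by the full symmetric group (Arbarello et al., 1985, Section III.1, applied to a generic curve section). So the tuples $(L,q_1,\dots,q_{r_c-2})$, with the $q_i$ distinct simple points of $L$, form an irreducible variety. Generic points $q_1,\dots,q_{r_c-2}$ of $X$ occur in such a tuple, since together with $\ell$ they span a generic $L\supset\ell$.

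It follows that, for generic $L$, *every* choice of $q$ and $r_c-2$ simple points has the following properties of $r_c-1$ generic points of $X$. They are linearly independent, their span has no further point, and their component matrices have k-ranks $I$ and $J$.

The first two properties give the asserted independence of $r_c$ points. The third gives the k-ranks, because $r_c-2=mn-1\ge\max(I,J)$. $\square$

**Proof of Theorem 1.** The parity condition is necessary by conjugation.

By Lemma 3 and a small perturbation, some regular real subspace has at most one real point. At the other extreme, take $d$ equations $g_s(\mathbf x)h_s(\mathbf y)=0$ with generic real linear forms $g_s$ and $h_s$. A solution is obtained by letting $m$ of the $g_s$ and the complementary $n$ of the $h_s$ vanish. This gives $D$ simple real solutions, which persist under perturbation to a regular subspace.

Now let $0\le k\le D-2$ with $k\equiv D\pmod 2$, and let $\mathcal G$ be the real Grassmannian of $r_c$-dimensional subspaces. It is a connected manifold of dimension $r_cd$. The dense subset $\mathcal G\setminus\mathcal H$ is the union of two nonempty disjoint open sets: the subspaces with at most $k$ real points, and those with at least $k+2$.

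Let $W$ be the intersection of the closures of these two sets. It is a closed semialgebraic subset of $\mathcal H$ whose removal disconnects $\mathcal G$. Hence $\dim W=r_cd-1$. The real part of $\mathcal H\setminus\mathcal H^0$ has smaller dimension, so

$$\dim(W\cap\mathcal H^0)=r_cd-1. \tag{6}$$

Take $L\in W\cap\mathcal H^0$. Its double point is real, since there is only one. If $L$ has $k_0$ simple real points, then nearby members of $\mathcal G\setminus\mathcal H$ have $k_0$ or $k_0+2$ real points. By the definition of $W$, we get $k_0=k$, and both numbers occur. They also occur for regular subspaces, because these are dense. $\square$

**Proof of Theorem 2.** With probability 1, $\mathbf C$ has full column rank, so Lemma 1 applies.

If $r<r_c$, the matrices $\mathbf a_i\mathbf b_i'$ almost surely belong to a regular subspace. Any $r+1$ points of that subspace are independent, so their span $L$ has no further point.

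If $r>r_c$, the first $r_c$ matrices almost surely span a regular subspace. We may assume that $\dim L=r$. Then $L$ is defined by fewer than $d$ equations, with independent gradients at $\mathbf a_1\mathbf b_1'$. By the implicit function theorem, $L$ has infinitely many real points. This proves (i).

If $r=r_c$, then $L$ is almost surely regular. If it has $k$ real points, there are $\binom{k}{r_c}$ solutions, and $r_c\le k\le D$ with $k\equiv D\pmod 2$. Conversely, for any such $k$, take a subspace from Theorem 1 and use $r_c$ of its real points as components. All nearby component matrices give the same $k$. This proves (iii).

Since $D>r_c$, we have $p<1$. We have $p>0$ exactly when $D\equiv mn+1\pmod 2$. If $m$ and $n$ are both odd, both sides are even. Otherwise $mn+1$ is odd, and the congruence says that $m$ and $n$ are disjoint. This proves (ii). $\square$

**Proof of Theorem 3.** Here $k=r_c-1$ satisfies $k\equiv D\pmod 2$ and $k\le D-2$. Each subspace in the set (6) then has exactly $r_c$ real points, one of which is the double point. By Lemmas 1 and 4, these points and any $\mathbf C$ of full column rank give an essentially unique decomposition with the required k-ranks.

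The points determine the subspace. So the resulting $r_c$-tuples of points form a set of dimension at least $r_cd-1$, within a space of dimension $r_cd$. Since $p=0$, the codimension is exactly one. $\square$

**Example 2.** Some critical sizes

| Array | $r_c$ | $D$ | Uniqueness over the reals |
|---|---|---|---|
| $3\times3\times5$ | 5 | 6 | codimension one |
| $3\times4\times7$ | 7 | 10 | codimension one |
| $4\times5\times13$ | 13 | 35 | positive probability |
| $5\times5\times17$ | 17 | 70 | codimension one |
| $16\times17\times241$ | 241 | $\binom{31}{15}$ | positive probability |

In the last row, the slices span a space with more than $3\times10^8$ complex points. On an open set of arrays, only the 241 given points are real.

## 5. Uniqueness over the complex numbers

The $3\times3\times5$ example of Stegeman and Ten Berge remains unique when complex solutions are admitted. For this, all surplus points must merge with the given ones. We can achieve it in two families.

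**Theorem 4.** *(i) For every $J\ge3$ there is a real $3\times J\times r$ decomposition with $r=2J-1$, $k_A=3$, $k_B=J$ and $k_C=r$ that is essentially unique over the complex numbers.*

*(ii) For every $I\ge2$ there is a real $I\times I\times r$ decomposition with $\mathbf A=\mathbf B$, $\mathbf C$ nonsingular and $r=I(I-1)/2+1$ that is essentially unique over the complex numbers.*

Part (ii) makes no claim about $k_A$.

**Proof.** (i) We have $r=2n+1$ and $D=\binom{n+2}{2}$. For $k\le n$, let $V_k$ be the span of the monomials $t^{a+(n+1)b}$ with $a,b\ge0$ and $a+b\le k$. Substitution of $(1,t,t^{n+1})$ identifies $V_k$ with the ternary forms of degree $k$.

Choose positive integers $\mu_1,\dots,\mu_r$ with sum $D$, and generic real numbers $t_1,\dots,t_r$. Put

$$F=\prod_i(t-t_i)^{\mu_i},\qquad R=\mathbb C[t]/(F),\qquad s_i=F/(t-t_i).$$

For every divisor $G$ of $F$ of degree $\dim V_k$, the map $V_k\to\mathbb C[t]/(G)$ is bijective. Indeed, independent polynomials have a nonzero Wronskian. So vanishing to a prescribed order at a generic point imposes independent conditions, and we can apply this to one $t_i$ after another. In particular, $V_n\cong R$.

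For a set $S$ of indices, the $s_i$ with $i\in S$ are a basis of the ideal of $R$ generated by $F/\prod_{i\in S}(t-t_i)$. Hence any $n+1$ of the $s_i$ are a basis of $R/V_{n-1}$, and all $r$ of them are a basis of $R/V_{n-2}$.

For $g\in R/V_{n-2}$, consider the linear map

$$\Psi(g):V_1\to R/V_{n-1},\qquad v\mapsto vg .$$

In real bases we regard it as a $3\times J$ matrix. Since $vs_i=v(t_i)s_i$ in $R$, we have $\Psi(s_i)=\mathbf a_i\mathbf b_i'$. Here $\mathbf a_i=(1,t_i,t_i^{n+1})'$, and $\mathbf b_i$ represents $s_i$ modulo $V_{n-1}$. Thus $k_A=3$ and $k_B=J$.

Suppose that $\Psi(g)$ has rank at most 1. Then there are independent $v_1,v_2\in V_1$ with $v_jg=h_j\in V_{n-1}$. The equality $v_2h_1=v_1h_2$ holds in $R\cong V_n$, so it is an identity of ternary forms. Hence $h_j=v_jh$ for some $h\in V_{n-2}$, and

$$v_1(g-h)=v_2(g-h)=0\quad\text{in }R .$$

The forms $v_1$ and $v_2$ vanish together at no more than one $t_i$, and in that case their span contains $t-t_i$. Therefore $g-h$ is a scalar multiple of a single $s_i$.

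It follows that $\Psi$ is injective and that the only points of its image are the $\mathbf a_i\mathbf b_i'$. Take $\mathbf C=\mathbf I_r$ and apply Lemma 1.

(ii) Consider the $m$ independent quadratic equations

$$u_i\Bigl(\sum_{j=1}^m(1+|i-j|)u_j-u_0\Bigr)=0,\qquad i=1,\dots,m. \tag{7}$$

For a complex solution $\mathbf u$, let $S=\{j\ge1:u_j\ne0\}$. The function $\sum_{j\ge1}(1+|t-j|)u_j$ of the real variable $t$ is piecewise linear. It changes slope exactly at the elements of $S$, and it takes the value $u_0$ at each of them. So it is constant between $\min S$ and $\max S$, and $S$ has at most two elements.

Up to scalars, the solutions are therefore

$$\mathbf e_0,\qquad \mathbf e_0+\mathbf e_i\ \ (1\le i\le m),\qquad (2+j-i)\mathbf e_0+\mathbf e_i+\mathbf e_j\ \ (1\le i<j\le m).$$

There are $r$ of them. Their matrices $\mathbf u\mathbf u'$ are independent, as one sees from the entries $(i,j)$, then $(i,i)$, and then $(0,0)$. Every point of their span is symmetric and satisfies (7). Lemma 1 completes the proof. $\square$

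## 6. More modes and symmetries

Consider real forms that are homogeneous of degree $e_s\ge1$ in $\mathbf x_s\in\mathbb R^{m_s+1}$, where $m_s\ge1$ and $s=1,\dots,N$. A generic system of $d=m_1+\dots+m_N$ such forms has

$$D=\frac{d!}{m_1!\cdots m_N!}\prod_s e_s^{m_s}$$

complex solutions. They form a linear section of a Segre–Veronese variety.

**Theorem 5.** *Among real systems with $D$ simple complex solutions, the possible numbers of real solutions are exactly the integers $k$ with $0\le k\le D$ and $k\equiv D\pmod 2$.*

**Proof.** Ranestad et al. (2024, Proposition 1.4 and Theorem 1.10(i)) prove that the maximum is $D$, and that every number of the correct parity between the minimum and the maximum occurs. By perturbation, it suffices to construct a system that has no real solution, or just one simple real solution. Call such a system *minimal*.

First let all $e_s=1$, and use induction on $N$. For $N=1$, take $m_1$ independent linear forms.

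For the induction step, take a minimal system in the first $N-1$ vectors, with $d'=d-m_N$ equations. Append a multilinear form that does not vanish at its real solution, if it has one. This gives a multilinear map $\Phi$ to $\mathbb R^{d'+1}$ that is nonzero on all tuples of nonzero real vectors.

Let $f$ be the system of Lemma 3 for $(d',m_N)$. If $f$ has a real solution, its first argument there is $(0,\dots,0,1)'$. The real solutions of

$$f\bigl(\Phi(\mathbf x_1,\dots,\mathbf x_{N-1}),\mathbf x_N\bigr)=0$$

therefore correspond to pairs consisting of a real solution of the earlier system and a real solution of $f$. There is at most one such pair. It gives a simple solution, because $\Phi$ induces a local diffeomorphism to projective space at the earlier solution.

If all $e_s$ are odd, multiply the multilinear system by $\prod_s(\mathbf x_s'\mathbf x_s)^{(e_s-1)/2}$. It remains minimal. If some $e_s$ is even, the minimum is zero by Ranestad et al. (2024, Theorem 1.10(iii)). $\square$

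This answers their Question 1.11. It also extends Theorem 2 to unconstrained real arrays of size $I_1\times\dots\times I_N\times K$ with $K\ge r$. Put $m_s=I_s-1$ and $e_s=1$. The critical number is then $r_c=I_1\cdots I_N-d$, and the proof of Theorem 2 applies with Theorem 5 in place of Theorem 1. At $r=r_c$, uniqueness has positive probability exactly when $r_c\equiv D\pmod 2$.

## 7. Discussion

When one component matrix has full column rank, it is now known for every size whether real uniqueness has probability 1, probability zero, or a probability in between. At the critical number of components, parity is the only obstruction to positive probability. The sixth point for $3\times3\times5$ arrays is the smallest instance of that obstruction.

Two limitations remain. First, we have not decided whether unconstrained decompositions with $r=r_c$ can be unique over the complex numbers when $I,J\ge4$. Second, Lemma 1 is not available when $\mathbf C$ has deficient column rank, so the theorems do not cover that case.

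One size of the latter kind deserves a comment. On numerical grounds, Stegeman and Ten Berge (2006) expected generic uniqueness for $4\times4\times3$ arrays with $r=5$. This size is now known to be defective (Abo et al., 2009). In fact, no real decomposition with k-ranks $4,4,3$ is unique.

To see this, note that the five columns of $\mathbf C$ lie on a nondegenerate conic, so they can be transformed to $(1,t_i,t_i^2)'$. A $4\times5$ matrix of k-rank 4 is determined, up to row operations, by a null vector without zero entries. After rescaling columns, $\mathbf A$ and $\mathbf B$ can therefore be transformed to Vandermonde matrices with the same nodes. The array then depends only on the nine sums $\sum_i w_it_i^l$, $0\le l\le8$, with nonzero weights $w_i$. Their Jacobian in the ten unknowns $w_i,t_i$ has rank 9, which gives a real curve of solutions.

## References

Abo, H., Ottaviani, G., Peterson, C., 2009. Induction for secant varieties of Segre varieties. Trans. Amer. Math. Soc. 361, 767–792.

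Arbarello, E., Cornalba, M., Griffiths, P.A., Harris, J., 1985. Geometry of Algebraic Curves, Vol. I. Springer, New York.

Breiding, P., Eggleston, S., Rosana, A., 2024. Typical ranks of random order-three tensors. arXiv:2407.08371.

Jiang, T., Sidiropoulos, N.D., 2004. Kruskal's permutation lemma and the identification of Candecomp/Parafac and bilinear models with constant modulus constraints. IEEE Trans. Signal Process. 52, 2625–2636.

Kruskal, J.B., 1977. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. Linear Algebra Appl. 18, 95–138.

Lam, K.Y., 1968. Construction of some nonsingular bilinear maps. Bol. Soc. Mat. Mexicana 13, 88–94.

Milgram, R.J., 1967. Immersing projective spaces. Ann. of Math. 85, 473–482.

Ranestad, K., Seigal, A., Wang, K., 2024. A real generalized trisecant trichotomy. arXiv:2409.01356.

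Stegeman, A., Ten Berge, J.M.F., 2006. Kruskal's condition for uniqueness in Candecomp/Parafac when ranks and k-ranks coincide. Comput. Statist. Data Anal. 50, 210–220.

Sumi, T., Miyazaki, M., Sakata, T., 2017. Typical ranks for 3-tensors, nonsingular bilinear maps and determinantal ideals. J. Algebra 471, 409–453.

Sumi, T., Miyazaki, M., Sakata, T., 2021. Typical ranks of semi-tall real 3-tensors. Ric. Mat. 70.

Ten Berge, J.M.F., 2004. Partial uniqueness in Candecomp/Parafac. J. Chemometr. 18, 12–16.

Ten Berge, J.M.F., Sidiropoulos, N.D., 2002. On uniqueness in Candecomp/Parafac. Psychometrika 67, 399–409.
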